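# On the Scalability of the One-Level Damped Additive Schwarz Method for Obstacle Problems with a Positive Load

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the damped additive Schwarz method with colored subdomains needs a coarse space when it is applied to an obstacle problem on a growing domain. We consider linear finite elements on shape regular meshes and integrands that are strongly convex with a Lipschitz derivative. The load is bounded below by $f_0>0$, and the upper obstacle vanishes on the boundary and carries a stress bounded by $Y$. We assume that the ratio of the subdomain diameter $H$ to the overlap $\delta$ is bounded, and that the sum of the damping constants is at most a fixed multiple of the smallest one, $\varrho_{\min}$. We prove that, if the method starts from the upper obstacle, every iteration multiplies the energy error by at most $1-c\varrho_{\min}\delta^2/\max(H,Y/f_0)^2$. The constant $c$ is independent of the domain, the mesh size and the number of subdomains, so the one-level method is weakly scalable. No maximum principle is assumed. For other initial guesses, the same rate holds after an initial phase whose length we estimate. The result applies to the elasto-plastic torsion of a bar with any polygonal cross section. For a large square with a uniform mesh and $H\le 1/f_0$, lower bounds show that the rate and the length of the initial phase have the correct order.

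**Keywords:** domain decomposition methods; damped additive Schwarz method; weak scalability; variational inequalities; elasto-plastic torsion; weighted energy estimates

## 1. Introduction

Schwarz methods have a well developed theory for linear elliptic equations (see [1]), and much of it has been carried over to variational inequalities. Max-norm estimates for complementarity problems with M-matrices are given in [2]. Energy estimates can be found in [3–5] and, for general convex problems, in [6]. These results show that the obstacle does no harm: the one-level bounds are of the kind known for equations. In particular, they involve the Poincaré constant of the domain, and they deteriorate when the domain grows while the subdomains keep their size. The usual remedy is a coarse space.

A method is called weakly scalable if its convergence factor stays away from one in this limit. One-level methods have this property for linear problems on chains of subdomains [7,8]. There it is produced by the boundary conditions [9], and it is lost when many subdomains lie deep inside the domain [10].

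Badea [11] studies the additive method with one damping constant for each color of the subdomains. He proves that, on a fixed domain and for a fixed overlap, the rate has a bound which depends on the number of colors but not on the number of subdomains. The size of the domain enters this bound through the ellipticity constant in the $H^1$ norm. His test problem is the elasto-plastic torsion of a bar, and he closes by recalling that Schwarz methods are in general not scalable. In this paper we ask whether the method is scalable *for that test problem*.

There is a reason to hope so. Under a large twist, the elastic region is a thin neighborhood of the ridge of the distance function (see [12]), and the plastic region around it could act as a Dirichlet boundary. The reduction of the iteration to a linear one on the non-contact set is a familiar idea (see [13], for instance). However, it is only asymptotic, and it gives no control of the number of iterations needed before it applies.

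We show that the answer is positive for a class of two-obstacle problems with a uniformly convex energy of quadratic growth. Suppose that the load is at least $f_0>0$ and the stress of the upper obstacle is at most $Y$. Then the length $\ell=Y/f_0$ takes the place of the diameter of the domain. This holds from the first iteration if the method starts from the upper obstacle, and after an initial phase otherwise. The constants depend on bounds for $H/\delta$ and for the ratio of the sum of the damping constants to the smallest one. To our knowledge, no previous estimate for a one-level Schwarz method shows a gain of this kind from the obstacle.

The energy error of a variational inequality contains a first order term, the work of the reactions of the obstacles. We prove that this term yields a Poincaré inequality on balls of radius comparable with $\ell$. The inequality is effective only if the error is locally small. The total error grows with the domain, so we must prevent the iteration from concentrating it. We do this by showing that the method contracts a whole family of weighted energies.

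Several tools are borrowed. Exponential weights go back to Agmon [14]. The a priori estimate of Lemma 2 is in the spirit of the energy methods for free boundaries [15] and uses an inequality of Nash type [16]. The link between error bounds and linear convergence is that of Luo and Tseng [17]. Step 3 in the proof of Lemma 1 is a weighted form of the usual stable decomposition argument [5,6,11].

Section 2 proves a general convergence result under an assumption on the reactions. Section 3 verifies this assumption for positive loads and gives a lower bound on the number of iterations. Section 4 treats the torsion problem.

## 2. General Convergence Result

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded polyhedral domain. Let $\mathcal T_h$ be a conforming simplicial mesh with largest diameter $h$ and shape regularity constant $\gamma$. We denote by $V$ the space of continuous piecewise linear functions vanishing on $\partial\Omega$, extended by zero to $\mathbb R^d$. The interior nodes are $x_k$, the nodal basis functions are $b_k$, and $L_h$ is the nodal interpolation operator. Given $\varphi\le\psi$ in $V$ and $f\in L^\infty(\Omega)$, we write
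$$K=\{v\in V:\varphi\le v\le\psi\},\qquad F(v)=\int_\Omega W(x,\nabla v)-\int_\Omega fv .$$
The integrand $W(x,\xi)$ is measurable in $x$ and of class $C^1$ in $\xi$. With $A=\partial_\xi W$, we assume that $W(\cdot,0)\in L^1$, $A(\cdot,0)\in L^2$ and, for some $\alpha,\beta>0$,
$$(A(x,\xi)-A(x,\eta))\cdot(\xi-\eta)\ge\alpha|\xi-\eta|^2,\qquad |A(x,\xi)-A(x,\eta)|\le\beta|\xi-\eta| .$$
Omitting $x$, we set $\sigma_v=A(\nabla v)$ and $D(\xi,\eta)=W(\xi)-W(\eta)-A(\eta)\cdot(\xi-\eta)$. Then
$$\tfrac\alpha2|\xi-\eta|^2\le D(\xi,\eta)\le\tfrac\beta2|\xi-\eta|^2 .\tag{1}$$
The unique minimizer $u$ of $F$ on $K$ is characterized by
$$u\in K:\quad\langle F'(u),v-u\rangle\ge0\quad\text{for any }v\in K.\tag{2}$$

We cover $\Omega$ by subdomains $\Omega_{ij}$, where $i=1,\dots,m_c$ is the color. Each subdomain is the interior of a union of closed simplices and has diameter at most $H$, so that $h\le H$. Subdomains of the same color are disjoint. The space $V_{ij}$ is spanned by the $b_k$ with $x_k\in\Omega_{ij}$.

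The overlap is described by a number $0<\delta\le H$ for which there are Lipschitz functions $\theta_i\ge0$ on $\overline\Omega$ with
$$\sum_i\theta_i=1,\qquad \theta_i=0\ \text{ on }\Omega\setminus\bigcup_j\Omega_{ij},\qquad|\nabla\theta_i|\le1/\delta .$$
Finally, we choose $\varrho_i>0$ with $\varrho=\sum_i\varrho_i\le1$ and write $\varrho_{\min}=\min_i\varrho_i$. The method of [11] is the following.

**Algorithm 1.** *Choose $u^0\in K$. Given $u^n$, let $w_{ij}$ minimize $F(u^n+w)$ over all $w\in V_{ij}$ with $u^n+w\in K$, and set*
$$u^{n+1}=u^n+\sum_i\varrho_i\sum_jw_{ij}.$$

The new iterate is a convex combination of $u^n$ and the functions $u^n+\sum_jw_{ij}$, and therefore belongs to $K$.

We now localize the energy error. For $v\in K$ and a Borel set $G\subset\mathbb R^d$, let
$$E(v;G)=\int_{G\cap\Omega}D(\nabla v,\nabla u)+\sum_{x_k\in G}\langle F'(u),b_k\rangle\,(v-u)(x_k).\tag{3}$$
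Each term of the sum is nonnegative by (2), since $u+(v-u)(x_k)b_k\in K$. Thus $E(v;\cdot)$ is a nonnegative measure, and its total mass is $F(v)-F(u)$. The integral of a positive continuous weight $\omega$ with respect to this measure is
$$E_\omega(v)=\int_\Omega\omega\,D(\nabla v,\nabla u)+\langle F'(u),L_h(\omega(v-u))\rangle ,\tag{4}$$
which is a convex function of $v$.

We write $B_r=B_r(x)$ for open balls; balls appearing in the same formula are concentric unless stated otherwise. The norm of $L^2(G)$ is $\|\cdot\|_G$, and $\|\cdot\|=\|\cdot\|_\Omega$. We make two hypotheses.

**Assumption 1.** *There is a constant $\varkappa$ such that $H/\delta\le\varkappa$ and $\varrho/\varrho_{\min}\le\varkappa$.*

It follows that $m_c\le\varkappa$. For equal damping constants, the second condition just says that $m_c\le\varkappa$.

**Assumption 2.** *There are positive constants $C_0$, $f_0$ and $\ell_0$ such that, for any $v\in K$ and any ball of radius $r\ge\max(\ell_0,h)$,*
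$$\|v-u\|_{B_r}^2\le C_0^2\left(r^2E(v;B_{4r})+\frac{E(v;B_{4r})^2}{f_0^2r^d}\right).\tag{5}$$

Throughout, $c$ and $C$, with or without a numerical index, are positive constants depending only on $d,\gamma,\alpha,\beta$ and, in this section, on $C_0$. The constants $c_\varkappa$ and $C_\varkappa$ may also depend on $\varkappa$.

We shall often use the following estimate. For $v\in V$, a Lipschitz function $\chi$ and $\tau\in\mathcal T_h$,
$$\|\nabla L_h(\chi v)-\chi\nabla v\|_\tau\le C\|\nabla\chi\|_{L^\infty(\tau)}\|v\|_\tau .\tag{6}$$
Indeed, at $x\in\tau$ the function on the left equals $\sum_k(\chi(x_k)-\chi(x))v(x_k)\nabla b_k$, and $\max_\tau|v|\le C|\tau|^{-1/2}\|v\|_\tau$.

**Lemma 1.** *Let Assumption 2 hold, let $r\ge\max(\ell_0,h)$, and suppose that*
$$E(u^n;B_{4r}(x))\le f_0^2r^{d+2}\quad\text{for all }x\in\mathbb R^d.\tag{7}$$
*There are constants $c_1\le1$ and $C_1$ with the following property. If $\log\omega$ is Lipschitz on $\mathbb R^d$ with constant $\epsilon\le c_1/\max(r,H)$, then*
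$$E_\omega(u^{n+1})\le\left(1-\frac{c_1\varrho_{\min}}{m_c(1+r^2/\delta^2)}+C_1\varrho\,\epsilon^2H^2\right)E_\omega(u^n).\tag{8}$$

**Proof.** We write $v=u^n$ and $e=v-u$. For a subdomain $S=\Omega_{ij}$, we set
$$w=w_{ij},\qquad z=v+w,\qquad d_S=F(v)-F(z),\qquad\omega_S=\sup_S\omega .$$
Since $\epsilon H\le1$, we have $\omega\ge\omega_S/3$ on $S$.

*Step 1: a weighted Poincaré inequality.* By (5) and (7), $\|e\|^2_{B_r(y)}\le Cr^2E(v;B_{4r}(y))$ for all $y$. We multiply by $\omega(y)$ and integrate over $y\in\mathbb R^d$. Since $\epsilon r\le1$, the values of $\omega$ on $B_{4r}(y)$ are comparable. Fubini's theorem and (1) give
$$\int_\Omega\omega e^2\le Cr^2E_\omega(v),\qquad\int_\Omega\omega|\nabla e|^2\le CE_\omega(v).\tag{9}$$

*Step 2: the effect of the local problems.* We have
$$d_S=\int_SD(\nabla v,\nabla z)-\sum_{x_k\in S}\langle F'(z),b_k\rangle w(x_k).\tag{10}$$
The function $z-w(x_k)b_k$ is admissible in the local problem, so every term $-\langle F'(z),b_k\rangle w(x_k)$ is nonnegative. By Friedrichs' inequality and (1),
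$$\|w\|^2\le H^2\|\nabla w\|^2\le\frac{2H^2}{\alpha}d_S .\tag{11}$$
The measures $E(z;\cdot)$ and $E(v;\cdot)$ agree outside $S$. Hence $E(z;S)=E(v;S)-d_S$, and therefore $\|\sigma_z-\sigma_u\|_S^2\le CE(v;S)$.

We now use the identities
$$D(\nabla v,\nabla u)-D(\nabla z,\nabla u)=D(\nabla v,\nabla z)-(\sigma_z-\sigma_u)\cdot\nabla w,$$
$$\langle F'(u),y\rangle=\langle F'(z),y\rangle-\int_\Omega(\sigma_z-\sigma_u)\cdot\nabla y\qquad(y\in V).$$
Inserting them in (4), we obtain
$$\begin{aligned}E_\omega(v)-E_\omega(z)={}&\int_S\omega D(\nabla v,\nabla z)-\langle F'(z),L_h(\omega w)\rangle\\&+\int_S(\sigma_z-\sigma_u)\cdot\big(\nabla L_h(\omega w)-\omega\nabla w\big).\end{aligned}$$
By (10) and the signs of its terms, the first line on the right is at least $\omega_Sd_S/3$. By (6) and (11), the last integral is bounded in absolute value by $C\epsilon H\omega_S(E(v;S)d_S)^{1/2}$. Young's inequality gives
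$$E_\omega(v)-E_\omega(z)\ge\tfrac14\omega_Sd_S-C\epsilon^2H^2\omega_SE(v;S).$$
Subdomains of one color are disjoint, so their contributions to the change of $E_\omega$ add up. For the same reason, the sum of $\omega_SE(v;S)$ over one color is at most $3E_\omega(v)$. The convexity of $E_\omega$ then yields
$$E_\omega(u^{n+1})\le(1+C\varrho\epsilon^2H^2)E_\omega(v)-\frac{\varrho_{\min}}4\sum_S\omega_Sd_S .\tag{12}$$

*Step 3: a lower bound for the decrease.* For $S=\Omega_{ij}$, let
$$y_S=\frac1{\omega_S}\sum_{x_k\in S}\theta_i(x_k)\omega(x_k)e(x_k)b_k\in V_{ij}.$$
Then $\sum_S\omega_Sy_S=L_h(\omega e)$. For $0\le t\le1$, the nodal values of $v-ty_S$ lie between those of $v$ and $u$, so $v-ty_S\in K$. The minimality of $z$ and (1) give
$$\sum_S\omega_Sd_S\ge t\langle F'(v),L_h(\omega e)\rangle-\frac{\beta t^2}2\sum_S\omega_S\|\nabla y_S\|^2.\tag{13}$$
Since $(\sigma_v-\sigma_u)\cdot\nabla e\ge D(\nabla v,\nabla u)$, it follows from (4), (6) and (9) that
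$$\begin{aligned}\langle F'(v),L_h(\omega e)\rangle&\ge E_\omega(v)+\int_\Omega(\sigma_v-\sigma_u)\cdot\big(\nabla L_h(\omega e)-\omega\nabla e\big)\\&\ge(1-C\epsilon r)E_\omega(v)\ge\tfrac12E_\omega(v),\end{aligned}$$
provided that $c_1$ is small enough.

The function $\theta_ie$ vanishes on $\partial S$, so $\omega_Sy_S=L_h(\theta_i\omega e)$ on $S$. Using (6) and (9) again, we get
$$\sum_S\omega_S\|\nabla y_S\|^2\le Cm_c\int_\Omega\omega\big(|\nabla e|^2+(\delta^{-2}+\epsilon^2)e^2\big)\le Cm_c\Big(1+\frac{r^2}{\delta^2}\Big)E_\omega(v).$$
We take $t=c/(m_c(1+r^2/\delta^2))$ in (13), with $c$ small, and obtain $\sum_S\omega_Sd_S\ge tE_\omega(v)/4$. Together with (12), this proves (8). □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and write $r_1=\max(\ell_0,H)$. Suppose that $E(u^0;B_r)\le Pr^d$ for all balls of radius $r\ge r_1$, and let $r_0^2=r_1^2+P/f_0^2$.*

*(i) For all $n\ge0$,*
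$$F(u^{n+1})-F(u)\le\left(1-c_\varkappa\varrho_{\min}\delta^2/r_0^2\right)\big(F(u^n)-F(u)\big).$$

*(ii) Let $q=1-c_\varkappa\varrho_{\min}\delta^2/r_1^2$. There is an $n_0\le C_\varkappa r_0^2/(\varrho_{\min}\delta^2)$ such that, for all $n\ge n_0$,*
$$F(u^{n+1})-F(u)\le q\big(F(u^n)-F(u)\big),\qquad\sup_xE(u^n;B_{r_1}(x))\le f_0^2r_1^{d+2}q^{n-n_0}.$$

**Proof.** Let $\Gamma=\max\big(8,\,1/c_1,\,2\varkappa^2(C_1/c_1)^{1/2}\big)$. For $r\ge r_1$, we define
$$\omega_{x,r}(y)=\exp\Big(-\frac{|y-x|}{\Gamma r}\Big),\qquad N_r(v)=\sup_xE_{\omega_{x,r}}(v).$$
We say that $v\in K$ is *controlled at scale $r$* if $2N_r(v)\le f_0^2r^{d+2}$. Since $\omega_{x,r}\ge1/2$ on $B_{4r}(x)$, an iterate controlled at scale $r$ satisfies (7).

We have $r\ge H\ge\delta$ and $m_c\le\varkappa$. For $\epsilon\le1/(\Gamma r)$, the choice of $\Gamma$ therefore makes the factor in (8) at most
$$q(r)=1-\frac{c_1\varrho_{\min}\delta^2}{4\varkappa r^2}.$$
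We apply Lemma 1 to all the weights $\omega_{x,r}$ and to $\omega=1$. If $u^n$ is controlled at scale $r$, this gives
$$N_r(u^{n+1})\le q(r)N_r(u^n),\qquad F(u^{n+1})-F(u)\le q(r)\big(F(u^n)-F(u)\big).\tag{14}$$
In particular, all later iterates are controlled at scale $r$.

For the initial guess and $r\ge r_1$, we have
$$E_{\omega_{x,r}}(u^0)=\int_0^\infty\exp(-t)\,E(u^0;B_{t\Gamma r}(x))\,dt\le CP(\Gamma r)^d .$$
Thus $u^0$ is controlled at some scale $2^Jr_1\le C_\varkappa r_0$, with an integer $J\ge0$. Now (14) proves (i).

Suppose that $u^n$ is controlled at a scale $r\ge2r_1$. By (14), after at most $C_\varkappa r^2/(\varrho_{\min}\delta^2)$ further iterations, $N_r$ has been multiplied by at most $2^{-d-2}$. Since $N_{r/2}\le N_r$, the iterate is then controlled at scale $r/2$.

We repeat this for $r=2^Jr_1,\dots,2r_1$. The bounds on the numbers of iterations form a geometric series, with sum at most $C_\varkappa r_0^2/(\varrho_{\min}\delta^2)$. After that, (14) holds with $r=r_1$, which proves (ii). □

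**Remark 1.** Assumption 1 is not needed for the asymptotic rate. Lemma 1 with $\omega=1$ and a large $r$ shows that the method converges. Hence (7) eventually holds with $r=\max(\ell_0,h)$. From then on, the energy error contracts by the factor $1-c_1\varrho_{\min}/(m_c(1+r^2/\delta^2))$, whatever the size of the subdomains.

## 3. Obstacle Problems with a Positive Load

We now deduce Assumption 2 from a condition on the data alone.

**Assumption 3.** *There are constants $f_0,Y>0$ such that $f\ge f_0$ and $|\sigma_\psi|\le Y$ almost everywhere in $\Omega$.*

We write $\ell=Y/f_0$ and denote the gap by $g=\psi-u\ge0$. Nothing is required of the lower obstacle or of the shape of the contact set.

The Poincaré–Wirtinger inequality gives, for $v\in H^1(\mathbb R^d)$ and any $r>0$,
$$\|v\|_{B_{4r}}\le C\big(r\|\nabla v\|_{B_{4r}}+r^{-d/2}\|v\|_{L^1(B_r)}\big).\tag{15}$$

Given a ball $B_r$ with $r\ge h$, we let $0\le\chi\le1$ be a function with $\chi=1$ on $B_{2r}$, $\chi=0$ outside $B_{3r}$, and $|\nabla\chi|\le1/r$. For $v\in V$, the function $L_h(\chi v)$ equals $v$ on $B_r$ and vanishes outside $B_{4r}$. By (6),
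$$\|\nabla L_h(\chi v)-\chi\nabla v\|\le Cr^{-1}\|v\|_{B_{4r}}.\tag{16}$$

The first lemma says that the solution stays close to the upper obstacle everywhere.

**Lemma 2.** *Under Assumption 3, for any ball of radius $r\ge\max(\ell,h)$,*
$$\int_{B_r}\big(|\nabla g|^2+f_0g\big)\le CY^2r^d,\qquad\|\sigma_u\|_{B_r\cap\Omega}\le CYr^{d/2}.\tag{17}$$

**Proof.** The second estimate follows from the first, because $|\sigma_u|\le Y+\beta|\nabla g|$. Let
$$I(r)=r^{-d}\sup_x\int_{B_r(x)}\big(|\nabla g|^2+f_0g\big).$$
For $r\ge h$, we have $u+L_h(\chi g)\in K$, and (2) gives
$$f_0\int_{B_r}g\le\int_\Omega fL_h(\chi g)\le\int_\Omega\sigma_u\cdot\nabla L_h(\chi g).$$
Moreover,
$$\sigma_u\cdot\nabla g\le Y|\nabla g|-\alpha|\nabla g|^2\le\frac{Y^2}{2\alpha}-\frac\alpha2|\nabla g|^2 .$$
Using (16), we get
$$\int_{B_r}\big(|\nabla g|^2+f_0g\big)\le CY^2r^d+C\big(Yr^{d/2}+\|\nabla g\|_{B_{4r}}\big)\,r^{-1}\|g\|_{B_{4r}}.\tag{18}$$

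Let $0<\eta\le1$. By (15), for every $y\in B_{5r}$,
$$\|g\|^2_{B_{\eta r}(y)}\le C\Big(\eta^2r^2\|\nabla g\|^2_{B_{\eta r}(y)}+(\eta r)^{-d}\|g\|_{L^1(B_{6r})}\|g\|_{L^1(B_{\eta r}(y))}\Big).$$
We integrate over $y\in B_{5r}$ and divide by $|B_{\eta r}|$. This gives
$$r^{-2}\|g\|^2_{B_{4r}}\le C\zeta\,r^dI(6r),\qquad\text{where}\quad\zeta=\eta^2+\frac{I(6r)}{\eta^df_0^2r^2}.$$
Inserting this in (18), we find a constant $C_2$, independent of $\eta$, such that
$$I(r)\le C_2Y^2+C_2(\zeta+\zeta^{1/2})I(6r)\qquad(r\ge h).\tag{19}$$

We fix $\eta$ so that $C_2(2\eta^2+\sqrt2\,\eta)\le1/2$, and set $C_3=(2C_2\eta^{-d-2})^{1/2}$. Suppose that $r\ge\max(h,C_3\ell)$ and $I(6r)\le2C_2Y^2$. Then $\zeta\le2\eta^2$, and (19) gives $I(r)\le2C_2Y^2$.

Since $g$ has compact support, $I(6^kr)\to0$ as $k\to\infty$. A downward induction on $k$ therefore proves $I(r)\le2C_2Y^2$ for all $r\ge\max(h,C_3\ell)$. The remaining radii $r\ge\max(h,\ell)$ are covered by enlarging the ball. □

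The next lemma expresses an equilibrium. The load on a large ball cannot be carried by the stress on its boundary, so it must be carried by the obstacle.

**Lemma 3.** *Assumption 3 implies Assumption 2, with the same $f_0$ and with $\ell_0=\Lambda\ell$. Here $\Lambda\ge1$ and $C_0$ depend only on $d,\gamma,\alpha,\beta$.*

**Proof.** Let $v\in K$, $e=v-u$ and $r\ge\max(\ell,h)$. We set $y=L_h(\chi|e|)$. Then $y\ge0$, and $y\ge|e|$ on $B_r$.

On each simplex, the $L^2$ norms of $L_h|e|$ and of its gradient are bounded by $C$ times those of $e$ and $\nabla e$, respectively. Hence (16), applied to $L_h|e|$, gives
$$\|\nabla y\|\le C\big(\|\nabla e\|_{B_{4r}}+r^{-1}\|e\|_{B_{4r}}\big).$$
The nodal terms in (3) are nonnegative, so $|\langle F'(u),y\rangle|\le E(v;B_{4r})$. By Lemma 2,
$$\begin{aligned}f_0\|e\|_{L^1(B_r)}&\le\int_\Omega fy=\int_\Omega\sigma_u\cdot\nabla y-\langle F'(u),y\rangle\\&\le CYr^{d/2}\big(\|\nabla e\|_{B_{4r}}+r^{-1}\|e\|_{B_{4r}}\big)+E(v;B_{4r}).\end{aligned}$$
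Together with (15) and $\ell\le r$, this yields
$$\|e\|_{B_{4r}}\le Cr\|\nabla e\|_{B_{4r}}+C\frac\ell r\|e\|_{B_{4r}}+C\frac{E(v;B_{4r})}{f_0r^{d/2}} .$$
If $r\ge\Lambda\ell$ with $\Lambda$ large enough, the middle term is absorbed by the left-hand side. Squaring and using (1), we obtain (5). □

We can now prove the main result.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $u^0\in K$. Write*
$$R=\max(H,\ell),\qquad\Theta=\big\|\,|\nabla(\psi-u^0)|^2+f(\psi-u^0)\big\|_{L^\infty(\Omega)},\qquad q=1-c_\varkappa\varrho_{\min}\frac{\delta^2}{R^2}.$$
*Then, for all $n\ge0$,*
$$F(u^{n+1})-F(u)\le\left(1-\frac{c_\varkappa\varrho_{\min}\delta^2}{R^2+\Theta/f_0^2}\right)\big(F(u^n)-F(u)\big).\tag{20}$$
*Moreover, there is an $n_0\le C_\varkappa(R^2+\Theta/f_0^2)/(\varrho_{\min}\delta^2)$ such that, for all $n\ge n_0$,*
$$F(u^{n+1})-F(u)\le q\big(F(u^n)-F(u)\big),\qquad\sup_x\frac1{R^d}\int_{B_R(x)}|\nabla(u^n-u)|^2\le Cf_0^2R^2q^{n-n_0}.\tag{21}$$
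*In particular, if $u^0=\psi$, every iteration multiplies the energy error by at most $q$. The constants do not depend on $\Omega$, $h$, $f$, the obstacles or the number of subdomains.*

**Proof.** By Lemma 3, Assumption 2 holds and $R\le r_1\le\Lambda R$. By Theorem 1, it is enough to show that
$$E(u^0;B_r)\le C(Y^2+\Theta)r^d\qquad\text{for }r\ge R.\tag{22}$$
Let $g^0=\psi-u^0$, so that $u^0-u=g-g^0$ and $0\le g^0\le\Theta/f_0$. By (1) and (17), the integral in (3) satisfies the bound (22).

The nodal terms in (3) are nonnegative, so their sum over $B_r$ is at most $\langle F'(u),L_h(\chi(g-g^0))\rangle$. Since $L_h(\chi g)\ge0$ and $L_h(\chi g^0)\le g^0$, this is at most
$$\|\sigma_u\|_{B_{4r}\cap\Omega}\big(\|\nabla L_h(\chi g)\|+\|\nabla L_h(\chi g^0)\|\big)+\int_{B_{4r}\cap\Omega}fg^0 .$$
From (15)–(17) and $\ell\le r$, we get
$$\|\nabla L_h(\chi g)\|\le CYr^{d/2},\qquad\|\nabla L_h(\chi g^0)\|\le Cr^{d/2}\Big(\Theta^{1/2}+\frac\Theta{f_0r}\Big).$$
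The sum is therefore at most $Cr^d(Y^2+Y\Theta^{1/2}+\Theta\ell/r+\Theta)$, which proves (22). □

**Remark 2.** (1) The second estimate in (21) is uniform in $x$. Reaching a given accuracy on *every* subdomain does not even cost a logarithm of the number of subdomains.

(2) Loads of the form $f+\operatorname{div}p$, with $f\ge f_0$ and $p$ bounded, are also covered. It suffices to add $p(x)\cdot\xi$ to $W$ and $\|p\|_{L^\infty}$ to $Y$. Thus the load may change sign.

The next result shows that an initial phase cannot be avoided.

**Theorem 3.** *Let Assumption 3 hold with $f\equiv f_0$. Let $u^0\in K$ satisfy $|\nabla(\psi-u^0)|\le Y$, and let $M$ be the mean value of $\psi-u^0$ over $\Omega$. There is a constant $C_4$ such that, if $f_0M\ge C_4Y^2$, then*
$$F(u^n)-F(u)\le\tfrac12\big(F(u^0)-F(u)\big)\quad\text{implies}\quad n\ge\frac{\alpha M}{36\,\varrho f_0H^2}.$$

**Proof.** For $v\in K$, we have
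$$F(v)-F(\psi)=\int_\Omega\big(D(\nabla v,\nabla\psi)-\sigma_\psi\cdot\nabla(\psi-v)\big)+f_0\int_\Omega(\psi-v).$$
The first integrand is always at least $-Y^2/(2\alpha)$, and it is at most $CY^2$ if $v=u^0$. Consequently, $0\le F(\psi)-F(u)\le Y^2|\Omega|/(2\alpha)$. For $C_4$ large enough, it follows that
$$0<F(u^0)-F(u)\le\tfrac98f_0M|\Omega|,\qquad F(u^n)-F(u)\ge f_0\int_\Omega(\psi-u^n)-\tfrac18f_0M|\Omega| .$$
If the error has been halved, then $\int_\Omega(u^n-u^0)\ge M|\Omega|/4$. Hence $\|u^n-u^0\|^2\ge M^2|\Omega|/16$.

On the other hand, the Cauchy–Schwarz inequality, (11) and the convexity of $F$ give, at any step $k$,
$$\|u^{k+1}-u^k\|^2\le\varrho\sum_i\varrho_i\sum_j\|w_{ij}\|^2\le\frac{2\varrho H^2}\alpha\big(F(u^k)-F(u^{k+1})\big).$$
Therefore,
$$\|u^n-u^0\|^2\le n\sum_{k<n}\|u^{k+1}-u^k\|^2\le\frac{9n\varrho H^2}{4\alpha}f_0M|\Omega| .$$
Comparing the two bounds proves the theorem. □

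## 4. The Elasto-Plastic Torsion Problem

The test problem of [11] corresponds to $d=2$, a constant load $f>0$, and
$$W(\xi)=\tfrac12|\xi|^2,\qquad\psi=L_h\operatorname{dist}(\cdot,\partial\Omega),\qquad\varphi=-\psi .$$
The distance function is 1-Lipschitz. Hence Assumption 3 holds with $f_0=f$ and a constant $Y$ depending only on $\gamma$. For $u^0=0$, we have $\Theta\le Y^2+f\max\psi$. Theorems 2 and 3 give the following result.

**Corollary 1.** *Let $\Omega$ be any polygonal cross section, let Assumption 1 hold, and let $0<\varepsilon\le1/2$. If $u^0=\psi$, the energy error is reduced by the factor $\varepsilon$ in at most*
$$\frac{C_\varkappa}{\varrho_{\min}}\Big(1+\frac1{f^2H^2}\Big)\log\frac1\varepsilon$$
*iterations. If $u^0=0$, at most $C_\varkappa\max\psi/(\varrho_{\min}fH^2)$ further iterations are needed. Conversely, if $u^0=0$ and the mean value $M$ of $\psi$ satisfies $fM\ge C$, at least $M/(36\varrho fH^2)$ iterations are needed.*

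For example, let a square section grow while $f$, $H$, $\delta$ and the damping constants stay fixed. The number of iterations from $u^0=\psi$ remains bounded. From $u^0=0$, it is of exact order the side of the square. For the purely elastic problem, it is classical that the number of iterations grows like the square of the side.

Finally, we show that the convergence factor has the correct order on the mesh used in [11].

**Theorem 4.** *Let $\Omega=(-L,L)^2$. Let the mesh be obtained by cutting the cells of a square grid of step $s$ along parallel diagonals, where $L/s$ is an integer. Suppose that Assumption 1 holds, $H\le1/f\le L$ and $u^0=\psi$. Then*
$$1-40\varrho f^2H^2\le\liminf_{n\to\infty}\big(F(u^n)-F(u)\big)^{1/n}\le\limsup_{n\to\infty}\big(F(u^n)-F(u)\big)^{1/n}\le1-c_\varkappa\varrho_{\min}f^2H^2 .$$

**Proof.** The upper bound follows from Theorem 2. For the lower bound, we may assume that $40\varrho f^2H^2<1$.

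Here $\langle F'(v),b_k\rangle=(\mathbf Av)_k-fs^2$, where $\mathbf A$ is the five-point operator. We use the discrete maximum principle in the following form. If a grid function $y$ is nonpositive on $\partial\Omega$, and $\mathbf Ay\le0$ at every node where $y>0$, then $y\le0$.

At a node where $u<0$, we have $u<\psi$ and so $\mathbf Au\ge fs^2$. Hence $u\ge0$. The lower obstacle is therefore inactive, and $\mathbf Au\le fs^2$ at all interior nodes.

*A square without contact.* Let $a$ be the largest multiple of $s$ not exceeding $1/f$. Since $s\le H\le1/f$, we have $a\ge1/(2f)$. Let $Q=(-a,a)^2$ and
$$U(t)=L-\frac a2-\frac{t^2}{2a}\quad(|t|\le a),\qquad U(t)=L-|t|\quad(|t|\ge a).$$
We denote points by $(t_1,t_2)$. At a node where $u>U(t_1)$, we must have $|t_1|<a$, because $u\le\psi\le L-|t_1|$. At such a node, $\mathbf AU=s^2/a\ge\mathbf Au$. Thus $u\le U(t_1)$ at all nodes, and likewise $u\le U(t_2)$. Since $U(t)<L-|t|$ for $|t|<a$, we conclude that
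$$\mu=\min_{x_k\in Q}(\psi-u)(x_k)>0 .$$

*Comparison with a linear iteration.* Let $V_Q$ be spanned by the $b_k$ with $x_k\in Q$. Let $P_{ij}$ be the projection of $V_Q$ onto $V_Q\cap V_{ij}$ which is orthogonal for $(\nabla\cdot,\nabla\cdot)$. We set
$$T=\mathrm{Id}-\sum_i\varrho_i\sum_jP_{ij}.$$
Each $\sum_jP_{ij}$ is an orthogonal projection, so $T$ is symmetric and positive semidefinite for this inner product.

Suppose that $y\in V_Q$, $0\le y\le\mu$ and $u^n\ge u+y$. Let $\tilde y=y-P_{ij}y$ and $z=u^n+w_{ij}$. The maximum principle gives $0\le\tilde y\le\mu$, so $u+\tilde y\le\psi$. Also, $\mathbf A\tilde y\le0$ at the nodes of $\Omega_{ij}$: it is zero at those in $Q$, and at the others $\tilde y$ takes its minimum value $0$.

A node where $z<u+\tilde y$ must lie in $\Omega_{ij}$. There $z<\psi$, so $\mathbf Az\ge fs^2\ge\mathbf A(u+\tilde y)$. The maximum principle now gives $z\ge u+\tilde y$. Taking the convex combination over the colors, we get
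$$u^{n+1}\ge u+Ty,\qquad0\le Ty\le\mu .$$
Let $y^0\in V_Q$ have the nodal values $\mu\cos\frac{\pi t_1}{2a}\cos\frac{\pi t_2}{2a}$ in $Q$. Then $u^0\ge u+y^0$, and by induction
$$u^n-u\ge T^ny^0\ge0\qquad(n\ge0).\tag{23}$$

*The rate of the linear iteration.* At the nodes of $Q$, we have $\mathbf Ay^0=\lambda s^2y^0$ with $\lambda\le\pi^2/(2a^2)\le20f^2$. Write $|y|_G^2=s^2\sum_{x_k\in G}y(x_k)^2$. Summation along grid lines gives $|y|_\Omega\le H\|\nabla y\|$ for $y\in V_{ij}$. Hence
$$\|\nabla P_{ij}y^0\|^2=(\nabla y^0,\nabla P_{ij}y^0)\le\lambda H|y^0|_{\Omega_{ij}}\|\nabla P_{ij}y^0\| .$$
Since $\lambda|y^0|_\Omega^2=\|\nabla y^0\|^2$, it follows that
$$(\nabla Ty^0,\nabla y^0)\ge(1-\varrho\lambda H^2)\|\nabla y^0\|^2 .$$
The spectral theorem and Jensen's inequality give $\|\nabla T^ny^0\|\ge(1-20\varrho f^2H^2)^n\|\nabla y^0\|$. Finally, $F(u^n)-F(u)\ge\frac12\|\nabla(u^n-u)\|^2$. The lower bound now follows from (23) and the equivalence of norms on $V$. □

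**Remark 3.** The upper and lower bounds match for fixed $\varkappa$. We have not determined the best dependence on $H/\delta$ for small overlaps. Our proofs also do not cover the energies on $W^{1,p}$, $p\ne2$, which are allowed in [11].
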